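# Exact Gibbs Sampling from Stale Count Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter servers parallelize collapsed Gibbs sampling by letting workers sample from stale counts, which changes the Markov chain. We show that the serial random-scan sampler can instead be reproduced *exactly* under the Stale Synchronous Parallel (SSP) model, with no assumption on mixing or Dobrushin influence. Our results concern count models with $N$ variables and $K$ values, a class that includes latent Dirichlet allocation (LDA) on every corpus. If each variable touches a bounded number of counts and the prior parameters are bounded below, then $T$ sweeps take $\mathrm{polylog}(NK)\cdot(T+D)$ communication rounds in expectation. Here $D$ is the relative entropy that the chain loses during the run. For LDA started in equilibrium, with a word prior of total mass at least one and all prior parameters at least $a\le1$, we prove a bound of $O(\log^3(NK/a))$ expected rounds per sweep. Neither bound depends on document lengths or word frequencies. For general count models, the term $D$ cannot be removed unless $\mathsf P\subseteq\mathsf{BPNC}$.

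## 1 Introduction

Ho et al. [1] introduced the SSP parameter server to obtain high throughput and correctness guarantees for a wide range of ML algorithms. Their theorem covers convex stochastic gradient descent. Their most detailed experiments, however, run collapsed Gibbs sampling for LDA [2], to which that theorem does not apply. Each step of this sampler depends on all the other variables through shared counts. Work on parallelizing it has taken two main directions: (1) sampling from stale counts and accepting an error [1, 3, 4], and (2) switching to a different Markov chain that is easier to distribute [5].

We ask whether either concession is necessary. Ideally, the workers would process a large part of a sweep without hearing from one another, and still produce the trajectory of the serial sampler.

A natural approach is to treat a sample drawn from stale counts as a *guess*. When better counts arrive, the worker repeats the draw with the same random numbers. Liu and Yin [6] showed that this iteration settles quickly if the worst-case influence between variables is bounded. Count models violate that condition. A token that enters an empty cell can change the decisions of a whole document, and each of those changes can cause more.

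Our main observation is that *a reversible sampler must lose entropy to sustain such cascades*. A unit change in a count $n$ alters the relevant probabilities by a fraction of about $1/n$. It therefore has a large total effect only if far more than $n$ variables are trying to enter the cell. At most $n$ variables can leave, so the flow through the cell is out of balance, and an unbalanced flow dissipates relative entropy.

We turn this observation into three results.

1. For every count model and every initial law, the expected number of rounds is at most a factor times the number of sweeps plus the entropy dissipated (Theorem 1). The factor is polylogarithmic when the number of counts per variable and the smallest prior parameter are fixed. The bound extends to Dirichlet–categorical Bayesian networks of bounded degree, scanned one color class at a time.
2. For LDA with a warm start and a word prior of total mass at least one, the dependence on small prior parameters is also only polylogarithmic (Theorem 2).
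3. From a worst-case start, one sweep of a general count model can evaluate an arbitrary monotone circuit (Theorem 3). Some dependence on the start is thus unavoidable unless $\mathsf P\subseteq\mathsf{BPNC}$.

## 2 Count Models and the SSP Model of Computation

A *count model* has variables $z_1,\dots,z_N\in[K]$ and a table of $M$ *cells*. Giving value $k$ to variable $i$ adds a vector $v_{ik}\in\mathbb Z_{\ge0}^M$ to the table, where $\|v_{ik}\|_1\le\Delta$. We say that $(i,k)$ *touches* cell $c$ if $v_{ik}(c)>0$. We discard cells that cannot be touched, so $1\le M\le\Delta NK$. The table is $n(z)=\sum_i v_{iz_i}$, and the target law is

$$\pi(z)\ \propto\ \prod_i\phi_{iz_i}\ \prod_c\ \prod_{0\le j<n_c(z)}g_c(j),\tag{1}$$

with positive $\phi_{ik}$ and $g_c(j)$. We make one assumption on the functions $g_c$.

**Count Condition:** For some $a\in(0,1]$ and all $c,j,j'$,
$$|\log g_c(j)-\log g_c(j')|\le|\log(j+a)-\log(j'+a)|.$$

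It holds for $g_c(j)=(j+b)^{\pm1}$ whenever $b\ge a$. These are the factors that appear when Dirichlet priors are integrated out.

The conditional law $p_i(z)$ of variable $i$ has entries $p_{ik}(z)\propto w_{ik}(n(z)-v_{iz_i})$, where
$$w_{ik}(m)=\phi_{ik}\prod_c\prod_{0\le j<v_{ik}(c)}g_c(m_c+j).$$
We call $n(z)-v_{iz_i}$ the *leave-one-out counts*. The Count Condition gives

$$\Big|\log\frac{w_{ik}(m)}{w_{ik}(m')}\Big|\le\sum_c v_{ik}(c)\,\Big|\log\frac{m_c+a}{m'_c+a}\Big|.\tag{2}$$

**The serial sampler.** Step $t$ has an independent *seed*, consisting of a uniform index $i_t$ and independent unit exponentials $E_{t1},\dots,E_{tK}$. The state $Z_t$ is obtained from $Z_{t-1}$ by giving variable $i_t$ the value
$$y_t=\arg\min_k\ E_{tk}/p_{i_tk}(Z_{t-1}).$$
This race has law $p_{i_t}(Z_{t-1})$, so $(Z_t)$ is the random-scan Gibbs sampler. A *sweep* is $N$ steps. Let $\mu_t$ be the law of $Z_t$. The entropy dissipated in $T\ge1$ sweeps is
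$$D=\mathrm{KL}(\mu_0\|\pi)-\mathrm{KL}(\mu_{TN}\|\pi).$$

**SSP [1].** Each of $P$ workers has an integer clock and changes shared tables by increments stamped with that clock. Fix a staleness threshold $s$. A read at clock $\tau$ includes all increments stamped at most $\tau-s-1$, together with the reader's own. It also includes an arbitrary subset of the other increments stamped in $[\tau-s,\tau+s-1]$. We allow an adversary who knows all seeds to choose these subsets. Arithmetic is assumed exact.

### 2.1 An example: Topic Modeling

In LDA the variables are tokens and the values are topics. Let $V$ be the vocabulary size and $\alpha,\beta$ the prior parameters. Then
$$w_{ik}(m)=\frac{(m_{\mathrm{doc}(i),k}+\alpha)\,(m_{\mathrm{word}(i),k}+\beta)}{m_k+V\beta}.$$
Each token touches a document cell, a word cell and a topic cell. This is a count model with $\Delta=3$ and $a=\min(\alpha,\beta,1)$.

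Its worst-case influences can be large. Take $K=2$, $\alpha=\beta=1$, and $\sqrt N$ documents that each contain the same $\sqrt N$ words. Fix a token $i$. Put the rest of its document in topic 1, put the other occurrences of its word in topic 2, and balance the topic totals. The odds of $i$ are about even, and changing any other token in its document roughly doubles them. Hence the Dobrushin influence matrix has norm $\Omega(\sqrt N)$ in every $\ell_p$.

## 3 An SSP Program for Exact Sampling

The program has two integer parameters, a window length $W\ge1$ and a repetition count $R\ge1$. The scan order is drawn in advance and known to all workers. Step $t$ belongs to worker $t\bmod P$, which has the data of variable $i_t$ and never changes the seed.

The run is divided into *stages*. A stage starts from the committed state $z$ and works on the next $W$ steps, or on all remaining steps if there are fewer. We renumber these steps from 1.

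- **Initialize.** Set $y^0_t=z_{i_t}$. Given guesses $y^r$, let $Z^r_t$ be the state obtained from $z$ by applying $y^r_1,\dots,y^r_t$ in order.
- **Guess.** For $r=0,\dots,R$, compute in parallel over $t$
$$y^{r+1}_t=\arg\min_k\ E_{tk}/p_{i_tk}(Z^r_{t-1}).$$
- **Commit.** Apply the longest prefix of steps on which $y^{R+1}$ and $y^R$ agree.

A stage thus has $R+2$ *rounds*. Each round is followed by $s$ empty clocks, and no table is both read and written in the same round. Every read therefore sees all increments from earlier rounds and none from later ones. The adversary has no effect on the computed values.

Only additive tables are needed. Let $\mathrm{next}(u)$ be the next step after $u$ that scans the same variable, or $W+1$ if there is none in the window. The leave-one-out counts required at step $t$ are
$$n(z)-v_{i_tz_{i_t}}+\sum_{u:\ u<t<\mathrm{next}(u)}\big(v_{i_uy^r_u}-v_{i_uz_{i_u}}\big).$$
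In each round we keep one sparse table per dyadic interval of steps. The owner of $u$ splits $(u,\mathrm{next}(u))$ into $O(\log 2W)$ dyadic intervals and adds its summand to their tables. In the next round, the owner of $t$ sums over the intervals containing $t$. An evaluation thus uses $O(\log 2W)$ times as many table operations as a serial step.

Dyadic counters of disagreements let every worker find the committed prefix by binary search. The owner of each variable's last committed step then increments the stored state and counts.

## 4 Theoretical Analysis

We first check that the program is always correct.

**Lemma 1:** Each stage commits at least one step, and all committed values equal the serial values $y_t$. If $y^R_t=y_t$ on a prefix of the window, that prefix is committed.

**Proof:** If $y^r$ is correct before step $t$, then $Z^r_{t-1}=Z_{t-1}$, so $y^{r+1}_t=y_t$. By induction on $t$, any prefix on which $y^R$ and $y^{R+1}$ agree is correct. Conversely, a correct prefix of $y^R$ is also a prefix of $y^{R+1}$. Finally, $y^r_1=y_1$ for all $r\ge1$. $\square$

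To bound the running time, we only need to control influences between a guessed state and the true state. Let $d$ denote Hamming distance, and put
$$\mathrm{Inf}(z,z')=\sum_i\mathrm{TV}\big(p_i(z),p_i(z')\big).$$
The guesses do not depend on $W$. In the analysis we may therefore define them for an unbounded window starting at any fixed time. The next lemma is the contraction argument of [6], restricted to an event.

**Lemma 2:** Fix $C$ and $J$. Let $\mathcal G$ be the event that $\mathrm{Inf}(Z_t,Z^r_t)\le C\,d(Z_t,Z^r_t)$ for all $r$ and all $0\le t<J$. Then
$$\Pr\big(\mathcal G,\ \text{and } y^R_t\ne y_t\text{ for some }t\le J\big)\le J\,\frac{(2CJ/N)^R}{R!}.$$

**Proof:** Two races with the same exponentials and laws $p,q$ both select $k$ with probability
$$\Big(\sum_l\max\{p_l/p_k,\ q_l/q_k\}\Big)^{-1}\ge\frac{\min(p_k,q_k)}{1+\mathrm{TV}(p,q)}.$$
Summing over $k$ shows that they disagree with probability at most $2\,\mathrm{TV}(p,q)$.

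Let $e^r_t$ be the probability that $y^r_t\neq y_t$ and that the inequalities defining $\mathcal G$ hold at all times before $t$. Those inequalities, and the states $Z_{t-1},Z^r_{t-1}$, are independent of seed $t$. The distance between these states is at most the number of earlier wrong guesses. Hence
$$e^{r+1}_t\le\frac{2C}{N}\sum_{u<t}e^r_u.$$
Since $e^0_t\le1$, induction gives $e^r_t\le(2C/N)^r\binom{t-1}{r}$. Sum over $t\le J$. $\square$

We can now state the main result. Define
$$\ell=\lceil\log_2(2MN)\rceil,\qquad\Lambda=15\Delta\ell/a,\qquad H=\Lambda^{6\Delta+5}.$$

**Theorem 1 (Gibbs sampling under SSP):** For every count model satisfying the Count Condition, every initial law and every SSP execution, the program produces exactly the first $T$ sweeps of the serial sampler. Its expected number of stages is at most
$$\frac{TN}{W}+H\,N^{2/R}\Big(T+\min\big\{D,\ T\sqrt{\Delta NK}\big\}\Big).$$
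For fixed $\Delta$ and $a$, choosing $W=N$ and $R=\lceil\log 2N\rceil$ gives $\mathrm{polylog}(NK)\cdot(T+D)$ expected rounds.

The proof is in Appendix A. In equilibrium $D=0$. From any start, $D\le\mathrm{KL}(\mu_0\|\pi)$ however long the run is, and for LDA this is $O(N\log(NK/a))$. A cold start therefore incurs a one-time cost, and a sufficiently long run has polylogarithmic cost per sweep even if the chain needs exponential time to mix.

The factor $H$ is polynomial in $1/a$, whereas topic models commonly use very small prior parameters. A different argument removes this polynomial dependence near equilibrium.

**Theorem 2 (LDA with sparse priors):** Consider LDA on any corpus, with $V\beta\ge1$ and $a=\min(\alpha,\beta,1)$. Suppose that $\mu_0\le\omega\pi$ pointwise, and put $\lambda=\log(4NK\omega/a)$. There is an absolute constant $c_0>0$ such that, for
$$R=\lceil3\lambda\rceil,\qquad W\le\max\{1,\ c_0N/\lambda^2\},$$
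the expected number of stages is at most $TN/W+T+1$. The largest such $W$ gives $O(\lambda^3)$ expected rounds per sweep.

The proof is in Appendix B. It shows that a typical posterior state has small influence against *all* perturbations that do not nearly empty a topic. This includes guessed states that the serial sampler would be very unlikely to visit.

## 5 Consequences and Limits

**How much staleness is tolerated.** Suppose the workers together evaluate $B$ steps per clock, and take $W=B(s+1)$. A round then lasts $2s+1$ clocks. By Theorem 1, the expected number of clocks is at most
$$2(R+2)\Big[\frac{TN}{B}+(s+1)HN^{2/R}(T+D)\Big].$$
An uncorrected stale sampler uses $TN/B$ clocks. If $D=O(T)$ and $B(s+1)\le N^{1-2/R}/H$, exactness increases this by a factor $O(R)$. Thus, when $D=O(T)$ and $H$ is polylogarithmic in $N$, a staleness window of $N^{1-\varepsilon}$ updates costs a factor $O(1/\varepsilon)$ for large $N$. A window of $N/\mathrm{polylog}\,N$ updates costs a factor $O(\log N)$.

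**Bayesian networks.** Consider a network of $N$ nodes with at most $K$ values, in which each node has at most $q$ parents and $q$ children. Conditional probability tables may be shared between nodes. Their rows have independent Dirichlet priors with parameters at least $a$, and are integrated out. Any set of nodes may be observed. Hidden Markov models are one example.

A *family* is a node together with its parents. Color the hidden nodes with $O(q^2)$ colors so that no family contains two of the same color. A *cycle* performs one random-scan sweep of each color class.

**Corollary:** For fixed $q$ and $a$, $T$ cycles can be simulated exactly in $\mathrm{polylog}(NK)\cdot(T+\mathrm{KL}(\mu_0\|\pi))$ expected rounds.

**Proof:** Each family adds one to an entry count and one to a row total. These cells have factors of the form $j+b$ and $(j+b)^{-1}$ with $b\ge a$. With the other colors frozen, a color class is therefore a count model with $\Delta=2(q+1)$, the frozen counts being absorbed into the offsets $b$. Apply Theorem 1 to each sweep, conditionally on the frozen values. By the chain rule, the conditional entropy losses average to the entropy loss of the joint law. These losses telescope. $\square$

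**The start matters.** The following result is proved in Appendix C.

**Theorem 3 (Cold starts):** Consider count models with $K=2$, $\Delta=12$ and $g_c(j)=j+1$. Suppose a randomized parallel algorithm with polylogarithmic depth and polynomial work can sample the state after one sweep from any given state, within total variation $0.1$. Then $\mathsf P\subseteq\mathsf{BPNC}$.

A round of our program can be implemented in polylogarithmic depth, up to negligible rounding error. Deleting the minimum from Theorem 1 would therefore imply the same collapse.

## 6 Related Work and Discussion

The closest earlier work is that of Liu and Yin [6]. They introduced the iteration with fixed seeds that we use, together with a coupling that loses a factor of two. If the Dobrushin matrix has $\ell_p$ norm at most $C$, they simulate $T$ sweeps from any start in $O(CT+\log N)$ rounds. On the corpus of Section 2.1, this gives nothing better than order $\sqrt N$ rounds per sweep. Theorem 2 gives $O(\log^3N)$ there in equilibrium.

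Committing a stable prefix follows the Online Picard algorithm of Grazzi and Zanella [7], who prove a square-root speedup for Metropolis chains on smooth targets. Speculation with retraction goes back to Time Warp [8]. Recent parallel samplers treat matchings [9] and $p$-spin models [10]. Our contribution is the analysis for count models, which derives influence bounds from reversibility instead of assuming them.

Uncorrected distributed LDA was proposed in [3], and its errors were studied in [4]. General guarantees for uncorrected asynchronous Gibbs sampling bound its bias under influence conditions [11, 12]. Partially collapsed samplers [5] have the correct stationary law but follow a different chain.

Charging a Dirichlet form to the loss of relative entropy, in order to analyze chains that do not mix, is the method of Liu, Mohanty, Raghavendra, Rajaraman and Wu [13]. They apply it to solution quality, and we apply it to parallel depth. The comparison of forward and reverse moves in Lemma 5 is in the style of Jarzynski's identity [14]. Circuit embeddings have long been used to show that Monte Carlo dynamics resist parallelization [15].

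Our bounds are asymptotic, their constants are large, and we report no experiments. They concern random scans, and they say nothing about mixing times or about the bias of the uncorrected sampler in [1]. The program uses only the guaranteed part of the SSP condition, so it also runs on a bulk synchronous system. We leave open whether best-effort updates can reduce its cost, and whether the usual random initialization of LDA avoids the cold-start term.

# Appendix

We use two elementary facts throughout. A binomial variable $X$ satisfies the Chernoff bound $\Pr(X\ge x)\le2^{-x}$ whenever $x\ge6\,\mathbb EX$. For positive vectors $w,w'$ with sums $S\le S'$,

$$\mathrm{TV}(w/S,\ w'/S')\le\sum_k(w'_k-w_k)_+/S'.\tag{3}$$

## A Proof of Theorem 1

Exactness is Lemma 1. For the running time, define the *demand* for a cell and the *pressure* of a state by
$$r_c(z)=\sum_{(i,k)\text{ touching }c}p_{ik}(z),\qquad\rho(z)=\max\Big\{1,\ \max_c\frac{r_c(z)}{n_c(z)+1}\Big\}.$$
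We show that stages are long when the pressure is low, and that high pressure dissipates entropy. Put $\Gamma=\Lambda^{2\Delta}$ and $\kappa=4\Delta^2\Gamma\Lambda$.

Fix $z$ and write $n=n(z)$. Call $z'$ *near* $z$ if $|n_c(z')-n_c|\le n_c/2+\Delta\ell$ for all $c$. This includes every state within Hamming distance $\ell$. The counts and leave-one-out counts of near states lie in the box
$$\mathcal B=\{m\ge0:\ |m_c-n_c|\le n_c/2+2\Delta\ell\ \text{ for all }c\}.$$
For $m,m'\in\mathcal B$,

$$m_c+1\le\Lambda(m'_c+a).\tag{4}$$

Indeed, if $n_c\ge8\Delta\ell$, then $m'_c\ge n_c/4$ and $m_c+1\le2n_c$. Otherwise $m_c+1\le15\Delta\ell$.

By (2) and (4), each weight varies by a factor of at most $\Lambda^\Delta$ on $\mathcal B$. For $z'$ near $z$, it follows that

$$\Gamma^{-1}\le\frac{p_{ik}(z')}{p_{ik}(z)}\le\Gamma,\qquad\frac{r_c(z')}{n_c(z')+1}\ge\frac1{\Gamma\Lambda}\cdot\frac{r_c(z)}{n_c+1}.\tag{5}$$

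**Lemma 3:** Start a window at $z$ with fresh seeds, and let $J=\lfloor N^{1-2/R}/(\kappa\rho(z))\rfloor$. With probability at least $1-1/N$, for every $t\le J$ the state $Z_t$ is near $z$ and $y^R_t=y_t$.

**Proof:** Put $X_{tk}=E_{tk}/p_{i_tk}(z)$ and
$$Y_t=\{z_{i_t}\}\cup\{k:\ X_{tk}\le\Gamma\min_lX_{tl}\}.$$
At any state near $z$, the race at step $t$ selects a value in $Y_t$, because the ratio of two weights changes by a factor of at most $\Gamma$. Given $i_t=i$, and writing $p=p_{ik}(z)$, the second set contains $k$ with probability
$$\frac{p}{p+(1-p)/\Gamma}\le\Gamma p.$$

Let $U_c$ count the steps $t\le J$ for which some $(i_t,k)$ with $k\in Y_t$ touches $c$. It is binomial, and
$$\mathbb EU_c\le\frac JN\big(n_c+\Gamma r_c(z)\big)\le\frac{2\Gamma(n_c+1)}{\kappa}\le\frac{n_c+1}{12\Delta}.$$
Except with probability $M2^{-\ell}\le1/(2N)$, we therefore have $U_c\le n_c/(2\Delta)+\ell$ for all $c$. On this event, every state obtained from $z$ by assigning values from the sets $Y_t$, $t\le J$, is near $z$. By induction on $t$, all $Z_t$ and $Z^r_t$ with $t\le J$ are near $z$.

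Now let $z',z''$ be near $z$, and set
$$e_c=\sum_{j:\ z'_j\ne z''_j}\big(v_{jz'_j}(c)+v_{jz''_j}(c)\big).$$
Their leave-one-out counts differ by at most $e_c$ in cell $c$, and $\sum_ce_c\le2\Delta\,d(z',z'')$. By (2) and (4), their log-weights for $(i,k)$ differ by at most $\Lambda\sum_cv_{ik}(c)e_c/(n_c+1)$. Using (3), (5) and $(1-x)_+\le|\log x|$, we obtain
$$\mathrm{Inf}(z',z'')\le\Gamma\Lambda\Delta\sum_c\frac{e_c\,r_c(z)}{n_c+1}\le\frac{\kappa\rho(z)}2\,d(z',z'').$$
Lemma 2 with $C=\kappa\rho(z)/2$ bounds the remaining failure probability by $JN^{-2}\le1/(2N)$. $\square$

**Lemma 4:** For every initial law,
$$\frac1N\sum_{0\le t<TN}\mathbb E\rho(Z_t)\le6\Gamma\Lambda\Big(T+\min\{D,\ T\sqrt{\Delta NK}\}\Big).$$

**Proof:** A *move* $z\to z'$ gives some variable $i$ a value $k$, and has rate $p(z,z')=p_{ik}(z)$. It *enters* $c$ if $(i,k)$ touches $c$ and $(i,z_i)$ does not. The reverse move *leaves* $c$. Let $\mathrm{in}_c(z)$ and $\mathrm{out}_c(z)$ be the total rates of these two kinds of move. If $o_c\le n_c$ variables currently touch $c$, then
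$$\mathrm{in}_c\ge r_c-o_c,\qquad\mathrm{out}_c\le o_c.$$

*The bound in terms of $D$.* For a law $\mu$ with density $h=\mu/\pi$, define
$$\mathcal E(\mu)=\frac12\sum_{\text{moves}}\pi(z)p(z,z')\big(\sqrt{h(z)}-\sqrt{h(z')}\big)^2.$$
Let $\mathcal E_c$ be the same sum, without the factor $1/2$, over moves entering $c$. A move enters at most $\Delta$ cells, so $\sum_c\mathcal E_c\le2\Delta\mathcal E(\mu)$.

Fix $c$. Call a state *hot* for $c$ if $r_c\ge5\Gamma\Lambda(n_c+1)$, and let $A_j$ be the set of states within distance $j$ of a hot state. By (5), on $A_\ell$ we have $r_c\ge5(n_c+1)$, and hence $\mathrm{in}_c\ge4\,\mathrm{out}_c$.

Put $I_j=\mathbb E_\mu[\mathrm{in}_c\mathbf 1_{A_j}]$. Multiply the inequality
$$h(z)\le2h(z')+2\big(\sqrt{h(z)}-\sqrt{h(z')}\big)^2$$
by $\pi(z)p(z,z')=\pi(z')p(z',z)$, and sum over moves entering $c$ from $A_j$. These moves end in $A_{j+1}$, so for $j<\ell$,
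$$I_j\le2\,\mathbb E_\mu[\mathrm{out}_c\mathbf 1_{A_{j+1}}]+2\mathcal E_c\le\tfrac12I_{j+1}+2\mathcal E_c.$$
Since $I_\ell\le N$, iteration gives $I_0\le2^{-\ell}N+4\mathcal E_c$. In a hot state, $r_c/(n_c+1)\le r_c-n_c\le\mathrm{in}_c$. Summing over cells yields

$$\mathbb E_\mu\rho\le5\Gamma\Lambda+1+8\Delta\,\mathcal E(\mu).\tag{6}$$

Let $\mathrm{Ent}_i$ and $\mathrm{Var}_i$ denote entropy and variance under the conditional law of variable $i$. Resampling that variable lowers $\mathrm{KL}(\mu\|\pi)$ by $\mathbb E_\pi\mathrm{Ent}_i(h)$. We have $\mathrm{Ent}(h)\ge\mathrm{Var}(\sqrt h)$: after normalizing to $\mathbb Eh=1$, Jensen's inequality gives
$$\mathbb E[h\log h]\ge-2\log\mathbb E\sqrt h\ge1-(\mathbb E\sqrt h)^2.$$
Also $\sum_i\mathbb E_\pi\mathrm{Var}_i(\sqrt h)=\mathcal E(\mu)$. By convexity of relative entropy,
$$\mathrm{KL}(\mu_t\|\pi)-\mathrm{KL}(\mu_{t+1}\|\pi)\ge\mathcal E(\mu_t)/N.$$
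Summing (6) over time now gives $(5\Gamma\Lambda+1)T+8\Delta D\le6\Gamma\Lambda(T+D)$.

*The bound without $D$.* In one step, the harmonic sum $\sum_{j=1}^{o_c}1/j$ has expected change at least
$$\frac1N\Big(\frac{\mathrm{in}_c}{o_c+1}-1\Big)\ge\frac1N\Big(\frac{r_c}{n_c+1}-2\Big).$$
That sum lies in $[0,1+\log N]$. Hence, for each cell,
$$\frac1N\sum_{t<TN}\mathbb E\,\frac{r_c(Z_t)}{n_c(Z_t)+1}\le2T+1+\log N.$$
Put $x=\sqrt{\Delta NK}$. At most $x$ cells can be touched by more than $x$ variables, and all other cells have $r_c\le x$. The sum in the lemma is thus at most $x(3T+1+\log N)\le\Lambda xT$. $\square$

**Back to Theorem 1:** Call a time $F<TN$ *good* if the conclusion of Lemma 3 holds for the window starting at $Z_F$. This is defined for every $F$, whether or not a stage starts there. The expected number of bad times is at most $T$, and this also bounds the expected number of stages starting at bad times. At most $TN/W$ stages commit $W$ steps, and one stage is the last.

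Every other stage starts at a good time $F$. By Lemma 1, it commits at least
$$J'=\max(1,J)\ge\frac{N^{1-2/R}}{2\kappa\rho(Z_F)}$$
steps. The states $Z_F,\dots,Z_{F+J'-1}$ are near $Z_F$, so (5) gives
$$\frac1N\sum_{t=F}^{F+J'-1}\rho(Z_t)\ge\frac1{2\kappa\Gamma\Lambda N^{2/R}}.$$
These time intervals are disjoint. By Lemma 4, the expected number of stages is at most
$$\frac{TN}W+T+1+48\Delta^2\Gamma^3\Lambda^3N^{2/R}\Big(T+\min\{D,\ T\sqrt{\Delta NK}\}\Big).$$
Since $50\Delta^2\le\Lambda^2$, the theorem follows. $\square$

## B Proof of Theorem 2

All implied constants in this section are absolute. We need a slightly larger family of models. A *shifted LDA model* gives each document or word cell its own offset $a_c\ge a$, and each topic cell an offset $b_k\ge1$. Write
$$w_{ik}(m)=\frac{u_{ik}(m)}{m_k+b_k},\qquad S_i(m)=\sum_kw_{ik}(m),$$
where $u_{ik}$ is the product of the two factors $m_c+a_c$. Note that $\lambda\ge1$ and $\lambda\ge\log(1+N/a)$.

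The first lemma says that demand far above occupancy is exponentially unlikely.

**Lemma 5:** Let $\nu$ be the law of a shifted LDA model. Fix a topic $k$ and a set $I$ of tokens. For a state $z$, define
$$o=|\{i\in I:z_i=k\}|,\qquad r=\sum_{i\in I,\ z_i\ne k}p_{ik}(z),\qquad x=10^{-3}\min\Big\{\frac r\lambda,\ \sqrt{r(n_k+b_k)}\Big\}.$$
Then $\mathbb E_\nu\,e^{x-o}\le1$.

**Proof:** We define a forward kernel $Q$ and a reverse kernel $Q'$.

Given $z$, form a set $A$ by including each $i\in I$ with $z_i\ne k$ independently, with probability
$$q_i=x\,p_{ik}(z)/r\le\eta:=10^{-3}/\lambda.$$
If $r=0$, take $A=\emptyset$. Move the tokens of $A$ to topic $k$, obtaining a state $y$ with law $Q(z,\cdot)$. We have $\mathbb E|A|=x$.

Given $y$, the kernel $Q'$ selects each token of $I$ in topic $k$ independently with probability $1/2$. It removes the selected tokens from the table. It then redraws their topics independently, using the weights at the remaining counts.

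Let $n^-$ be the counts of $z$ with $A$ removed, and $n^{(i)}$ the counts with only $i$ removed. Then
$$Q(z,y)\le\prod_{i\in A}q_i,\qquad Q'(y,z)\ge2^{-o-|A|}\prod_{i\in A}\frac{w_{iz_i}(n^-)}{S_i(n^-)}.$$

We compute $\nu(y)/\nu(z)$ by reinserting the tokens of $A$ one at a time. When building $z$, the insertion weight of $i$ is at most $u_{iz_i}(n^{(i)})/(n^-_{z_i}+b_{z_i})$. When building $y$, it is at least $u_{ik}(n^-)/(n_k+b_k+|A|-1)$. Therefore
$$\frac{\nu(y)Q'(y,z)}{\nu(z)Q(z,y)}\ge2^{-o}\prod_{i\in A}F_i,$$
where
$$F_i=\frac r{2x}\cdot\frac{n_k+b_k}{n_k+b_k+|A|-1}\cdot\frac{u_{ik}(n^-)\,u_{iz_i}(n^-)}{u_{ik}(n^{(i)})\,u_{iz_i}(n^{(i)})}\cdot\frac{S_i(n^{(i)})}{S_i(n^-)}.$$

Condition on $i\in A$. Every other token is still removed independently with probability at most $\eta$. We bound the last three factors of $F_i$ in turn.

- By Jensen's inequality, the second factor has expected logarithm at least $-\log(1+x/(n_k+b_k))$.
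- The third factor is a product of four cell ratios. Each is always at least $e^{-\lambda}$. It is at least $1/2$ unless more than half the cell is removed, which has probability at most $2\eta$ by Markov's inequality. Each ratio thus has expected logarithm at least $-\log2-2\eta\lambda\ge-1$.
- Removing tokens decreases every $u_{il}$. Since $b_l\ge1$,
$$\mathbb E\,\frac{n^{(i)}_l+b_l}{n^-_l+b_l}\le\mathbb E\,\frac{n^{(i)}_l+1}{n^-_l+1}\le\frac1{1-\eta}\le2,$$
using $\mathbb E[1/(1+\mathrm{Bin}(n,p))]\le1/((n+1)p)$. Hence $\mathbb ES_i(n^-)\le2S_i(n^{(i)})$, and the fourth factor has expected logarithm at least $-\log2$.

Together these give
$$\mathbb E[\log F_i\mid i\in A]\ge-\log\Big(4e^4\Big(\frac xr+\frac{x^2}{r(n_k+b_k)}\Big)\Big)\ge1.$$
The expected logarithm of $2^{-o}\prod_{i\in A}F_i$ is therefore at least $x-o$. By Jensen's inequality,
$$e^{x-o}\le\sum_y\frac{\nu(y)Q'(y,z)}{\nu(z)}.$$
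Multiply by $\nu(z)$ and sum over $z$. $\square$

We next treat wrongly added counts as a shift of the prior. This lets one union bound cover all perturbations.

**Lemma 6:** With probability at least $1-3e^{-4\lambda}$, a state $z\sim\pi$ has the following property. For every $\gamma\ge1$ and every state $z'$ with $n_k(z')+1\ge(n_k(z)+1)/\gamma$ for all topics $k$,
$$\mathrm{Inf}(z,z')\le O(\gamma\lambda^2)\,d(z,z').$$

**Proof:** In Lemma 5, the inequality $x\le o+h$ implies

$$\sum_{i\in I}p_{ik}(z)\le o+r=O\Big(\lambda(o+h)+\frac{(o+h)^2}{n_k+b_k}\Big).\tag{7}$$

Note also that $o\le n_k$.

*Demand in the original model.* For each cell, apply Lemma 5 to the set of tokens that can touch it, with $h=5\lambda$. There are at most $e^\lambda$ cells. By Markov's inequality and (7), except with probability $e^{-4\lambda}$,

$$r_c(z)=O\big(\lambda^2(n_c+1)\big)\quad\text{for all cells }c.\tag{8}$$

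*Demand in shifted models.* Fix a topic $k$ and a nonnegative integer vector $\delta$ on its document and word cells, with sum $j\ge1$. Add $\delta$ to their offsets and add $j$ to $b_k$. Denote the resulting law and conditionals by $\pi^\delta$ and $p^\delta$.

The shift multiplies the factor of a document or word cell in (1) by
$$\prod_{0\le t<\delta_c}\frac{n_c+a_c+t}{a_c+t}\in[1,e^{\lambda\delta_c}].$$
Similarly, it multiplies the topic factor by a number in $[e^{-\lambda j},1]$. Hence $\pi\le e^{2\lambda j}\pi^\delta$.

For a set $\mathcal C$ of cells in the support of $\delta$, let $I(\mathcal C)$ be the set of tokens that can touch them. For each $j$ there are at most $K(2N)^j2^j\le e^{\lambda j}$ triples $(k,\delta,\mathcal C)$. Apply Lemma 5 under $\pi^\delta$ with $h=7\lambda j$. The total failure probability under $\pi$ is at most $\sum_{j\ge1}e^{-4\lambda j}\le2e^{-4\lambda}$. In the shifted model $n_k+b_k\ge\max(o,j)$. Outside the failure event, (7) therefore gives, for all triples,

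$$\sum_{i\in I(\mathcal C)}p^\delta_{ik}(z)=O\Big(\lambda^2j+\lambda\sum_{c\in\mathcal C}n_c\Big).\tag{9}$$

*From demand to influence.* Assume (8) and (9). Fix $z'$ as in the statement, and put $d=d(z,z')$ and $b=V\beta$. Let $\delta^+_c$ count the tokens that are in cell $c$ under $z'$ but not under $z$, and let $\delta^-_c$ count the reverse. Then $\sum_c(\delta^+_c+\delta^-_c)=6d$.

For a token $i$, let $m,m'$ be its leave-one-out counts in the two states. They satisfy $-\delta_c^-\le m'_c-m_c\le\delta^+_c$. We use primes for all quantities computed in $z'$, and split the tokens into two groups.

Suppose first that $S_i\ge S'_i$. By (3), the token contributes at most $\sum_kp_{ik}(1-w'_{ik}/w_{ik})_+$. The relative decrease of a product is at most the sum of the relative decreases of its factors.

- A document or word factor can decrease only if $m_c\ge1$, in which case $m_c\ge(n_c+1)/3$.
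- A topic factor can decrease only if $m'_k>m_k$, in which case $m'_k+b\ge n_k+1$.

By (8), these tokens contribute in total at most
$$3\sum_c(\delta^+_c+\delta^-_c)\frac{r_c(z)}{n_c+1}=O(\lambda^2d).$$

Suppose now that $S'_i>S_i$. By (3), the token contributes at most

$$\sum_kp_{ik}\frac{(m_k-m'_k)_+}{m'_k+b}+\sum_kp'_{ik}\Big(1-\frac{u_{ik}}{u'_{ik}}\Big)_+.\tag{10}$$

We have $m'_k+b\ge\max(1,n'_k)\ge(n_k+1)/(2\gamma)$. By (8), the first sum in (10) totals $O(\gamma\lambda^2d)$ over all tokens.

For the second sum, fix $k$. Let $\delta$ be the restriction of $\delta^+$ to the document and word cells of topic $k$. Its sum is $j=2\delta_k^+\le2n'_k$. If $j=0$, the term vanishes. Otherwise $u'_{ik}\le u^\delta_{ik}(m)$ and $m_k+b+j\le5\gamma(m'_k+b)$, so $w'_{ik}\le5\gamma\,w^\delta_{ik}(m)$. The shift leaves the weights of other topics unchanged. Consequently
$$p'_{ik}\le\min\Big\{1,\frac{w'_{ik}}{S_i}\Big\}\le10\gamma\,\frac{w^\delta_{ik}(m)}{S_i+w^\delta_{ik}(m)}\le10\gamma\,p^\delta_{ik}(z).$$

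If $m'_c>m_c$, then $m'_c\ge(n_c+1)/2$. Thus $(1-u_{ik}/u'_{ik})_+$ is at most the sum of
$$\xi_c=\min\{1,\ 2\delta_c/(n_c+1)\}$$
over the token's document and word cells. Apply (9) to the sets $\{c:\xi_c>\theta\}$ and integrate over $\theta\in(0,1)$. Each token is counted at most twice, so
$$\sum_c\xi_c\sum_{i\in I(\{c\})}p^\delta_{ik}(z)=O\Big(\lambda^2j+\lambda\sum_c\xi_cn_c\Big)=O(\lambda^2j).$$
The values of $j$ sum to $2d$ over topics. The second sum in (10) therefore also totals $O(\gamma\lambda^2d)$. $\square$

**Back to Theorem 2:** The case $W=1$ is immediate. Otherwise $W\le c_0N/\lambda^2$, and we take $c_0\le1/12$. First suppose that the chain is stationary, and consider a window starting at a fixed time.

Every single-site update preserves $\pi$, so $Z_t$ is independent of the scan order. Given $Z_t$, the number of the window's first $t<W$ steps that scan a token now in topic $k$ is binomial, with mean at most $n_k(Z_t)/12$. If $n_k(Z_t)\ge12\lambda$, more than half of these tokens are unscanned, except with probability $2^{-6\lambda}\le e^{-4\lambda}$.

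Unscanned tokens have the same topic in $Z_t$ and in every $Z^r_t$. Hence, except with probability $NKe^{-4\lambda}$, all pairs $(Z_t,Z^r_t)$ with $t<W$ satisfy the condition of Lemma 6 with $\gamma=13\lambda$. For topics with fewer than $12\lambda$ tokens, that condition holds trivially.

Apply Lemma 6 to each $Z_t$. The event $\mathcal G$ of Lemma 2, with $J=W$ and $C=O(\lambda^3)$, then fails with probability at most $4NKe^{-4\lambda}$. For sufficiently small $c_0$, the bound in Lemma 2 is at most
$$N\Big(\frac{2eCW}{NR}\Big)^R\le Ne^{-3\lambda}.$$
So $y^R$ is correct on the whole window, except with probability $e^{-\lambda}$.

If $\mu_0\le\omega\pi$, the probability of every event grows by a factor of at most $\omega$. The expected number of failing start times among the first $TN$ is thus at most $TN\omega e^{-\lambda}\le T$. Every stage that starts at another time commits $W$ steps or ends the run. This gives at most $TN/W+T+1$ stages in expectation, each with $O(\lambda)$ rounds. $\square$

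## C Proof of Theorem 3

Evaluating a monotone circuit with fan-in two is $\mathsf P$-complete [16]. We may assume that the two inputs of each gate are distinct wires. We encode such a circuit as a count model.

**Construction.** Each wire becomes a *signal* consisting of four cells. Each OR gate receives an extra signal $h$ of two cells, whose truth value is that of the gate. We introduce the following rules, each with premises and a conclusion:

- a true input $o$ gives $\emptyset\to o$;
- a gate $o=x\wedge y$ gives $\{x,y\}\to o$;
- a gate $o=x\vee y$ gives $\{x\}\to h$, $\{y\}\to h$ and $\{h\}\to o$.

List the $G$ rules in topological order. Call a rule *true* if all its premises are true.

Each rule has $m=C_1G^7$ binary variables, for a large integer constant $C_1$, so $N=Gm$. Put $\theta=m/(8G)$. Value 0 touches no cell and has $\phi=1$. Value 1 adds one to every cell of the rule's premises and conclusion. It has $\phi=\theta^{-q}$, where $q$ is the number of premise cells. Thus $\Delta=12$. We take $g_c(j)=j+1$ and start with all variables equal to 0.

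**False rules stay off.** Only false rules touch false signals. Until some variable of a false rule takes value 1, all false signals therefore have zero counts. During this period, the odds of value 1 are at most

- $N^4/\theta^8$ for a false AND rule,
- $N^2/\theta^4$ for a false rule with conclusion $h$,
- $\theta^{-2}$ for a false rule with premise $h$.

Each is at most $(64G^3/m)^2$. The probability that any false rule switches on during the sweep is at most $4096\,G^7/m$, which is below $0.1$ for large $C_1$.

**True rules switch on.** Realize each update by drawing a uniform number, and choosing value 1 if it is below the conditional probability of 1. Call a variable of rule $j$ *marked* at time $t$ if it has been scanned since time $(j-1)m$ and its latest uniform number was below $1/2$.

Between times $(j-1)m$ and $jm$, at least $m/(3G)$ distinct variables of rule $j$ are scanned, except with probability $e^{-\Omega(m/G)}$. Indeed, until that number is reached, each step finds a new one with probability at least $2/(3G)$. Given the scan order, the marks of scanned variables at a fixed time are independent fair coins. By Chernoff and union bounds, for large $C_1$ the following holds with probability at least $0.9$: every rule $j$ has at least $\theta$ marked variables at all times in $[jm,N]$.

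On this event, we claim that the marked variables of true rules have value 1. Suppose this holds for all rules before a true rule $j$. From time $(j-1)m$ onward, earlier true rules supply at least $\theta$ counts to each premise cell of rule $j$. Its variables then have odds at least 1, so its marked variables have value 1. The claim follows by induction.

With probability at least $0.8$, the output signal therefore has nonzero counts after one sweep exactly when the circuit is true. A sampler with total variation error $0.1$ decides the circuit with probability at least $0.7$. The construction takes logarithmic space, so the assumed sampler would give $\mathsf P\subseteq\mathsf{BPNC}$. $\square$
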